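# Online Influence Maximization under Corruptions of Any Size: A Classification of Regret Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online influence maximization in the corruption model of Cheng, Nourani-Koliji and Maghsudi, where each user may shift the activation probabilities of all its out-edges by a common amount, within a budget $C$. Their regret bound is linear in $C$ and becomes vacuous when $C$ is comparable to the horizon $T$. We ask what corruption actually costs on a given network. Up to network-dependent constants and one logarithmic factor, we determine the minimax regret of every network at every budget. It is a piecewise monomial in $T$ and $C$ with rational exponents. When all users have unlimited budgets, the regret grows as $T^\rho$, and the possible values of $\rho$ are exactly $1$ and the rationals in $[0,2/5]\cup[1/2,2/3]$. Two geometric conditions decide which range applies. For every such $\rho\in(0,1)$, we construct a network on which corruption adds a term $C^\rho$ to the regret.

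## I. Introduction

A company that advertises through a social network must choose a few seed users whose recommendations will spread widely. This is the influence maximization (IM) problem [2]. In online influence maximization (OIM), the activation probabilities are unknown and are learned from the cascades that the chosen seeds produce [3], [4].

Users do not always behave as modeled. Cheng, Nourani-Koliji and Maghsudi [1] therefore allow each user $u$, in each round $t$, to add a number $c_{u,t}$ to the probabilities of its out-edges, subject to $\sum_t|c_{u,t}|\le C$. For a fixed network, their regret bound is $\tilde O(\sqrt T+C)$.

This model has a feature that their algorithm does not use. An influencer who posts a lukewarm review discourages all of her followers by the same amount, so the *difference* between two followers' response probabilities is unchanged. Even a user who is corrupted in every round reveals something about the true parameter. This suggests a question: **on a given network, how does the optimal regret depend on the budget, and what can be learned when the budget is unlimited?**

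Taking differences does not settle the question. The differences may leave part of the parameter undetermined, and the users who reveal them may be poor seeds. A good seed may reach those users only through a long cascade, which other corrupted users can obstruct. Our contributions are the following.

- We characterize the minimax regret of every network by a finite-dimensional optimization problem and give an algorithm that attains it. We deduce that the regret is a piecewise monomial in $(T,C)$.
- We give a necessary and sufficient condition for sublinear regret under unlimited corruption. We prove that the regret exponent never lies in $(2/5,1/2)$ or in $(2/3,1)$.
- We show that every other rational exponent in $[0,1]$ occurs, already on forests with one seed and at most three features. On the forests that we construct, corruption costs a fractional power of $C$.

Section II reviews earlier work, and Section III states the model. Section IV gives the algorithm, Section V the results, and Section VI the examples. Section VII discusses limitations. The longer proofs are in the Appendix.

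## II. Related Work

### A. IM Related Work

Reference [3] introduces linear edge features into OIM with semi-bandit feedback. References [4], [5] sharpen the regret analysis through triggering probabilities. Reference [6] gives each arm of a combinatorial bandit its own manipulation budget and obtains regret linear in that budget. The closest work is [1], whose model we adopt. These papers give bounds that hold across networks, whereas we determine the rate of each network.

### B. Bandits with Corruption Related Work

Reference [7] introduces corrupted stochastic bandits. For linear bandits whose adversary sees the action, the optimal regret is $d\sqrt T+dC$ up to logarithms [8]–[10]. Terms of order $\sqrt C$ appear in gap-dependent bounds that measure regret on the corrupted losses [11]. Our fractional powers concern minimax regret on the clean rewards.

Removing a common shift by differencing is a classical device for panel data. Semiparametric bandits [12] use a related centering, for a shift that is shared by all actions and does not depend on the chosen action.

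### C. Partial Monitoring Related Work

Finite partial monitoring games have regret exponents $0$, $1/2$, $2/3$ or $1$ [13]. Reference [14] characterizes the upper growth exponent of finite-action games by an information ratio. It also shows that infinite outcome spaces permit every exponent in $[1/2,1]$. Neither result determines which exponents cascades produce, or how they depend on a budget.

Our complexity measure is related to the decision-estimation coefficient [15] and to the finite-time lower bounds of [16]. Reference [17] handles constrained adversaries through Hellinger distances to convex hulls, as we do. Our selection rule is a form of regret balancing [18]. The use of semialgebraic geometry to obtain rational rates follows an idea from stochastic games [19].

## III. Problem Setup

### A. Notation

We write $a\lesssim b$ if $a$ is at most a network-dependent constant times $b$.

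For distributions on a finite set, let $H^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$. The metric $H$ dominates total variation and does not increase under maps. Its square is subadditive over products, and
$$H^2(\mathrm{Ber}(p),\mathrm{Ber}(q))\le \frac{(p-q)^2}{q(1-q)}.$$

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. We use three standard facts [20]:

- Quantifying over real variables preserves semialgebraicity (Tarski–Seidenberg).
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.

### B. Influence Maximization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ users and $m$ edges. The actions are the nonempty seed sets of size at most $K$, and $A$ is their number.

Edge $e$ has a known feature $x_e\in\mathbb R^d$ and activation probability $x_e^\top\theta$. The unknown $\theta$ lies in a known compact, convex, semialgebraic set $\Theta$, on which all these probabilities are in $[0,1]$. In [1], $\Theta$ is the set of all valid parameters within a ball. We call the tuple $(\mathcal G,K,(x_e),\Theta)$ a *network*.

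In an independent cascade, the edges are live independently. A user is active if a live path leads to it from a seed. The expected number $f_S(\theta)$ of active users under seed set $S$ is a polynomial in $\theta$. Put
$$f^*=\max_Sf_S,\qquad \Delta_S=f^*-f_S\in[0,n].$$

### C. Online Influence Maximization under Corruption

A *shift* is a vector $c\in[-1,1]^{\mathcal V}$ such that $x_e^\top\theta+c_u\in[0,1]$ for every edge $e$ leaving $u$.

**Assumption 1** (the corruption model of [1]). In round $t$, the learner chooses $S_t$. An adversary that knows $\theta$, the past and $S_t$ then chooses a shift $c_t$, possibly at random. The cascade runs with probabilities $x_e^\top\theta+c_{u,t}$. Every user satisfies $\sum_{t\le T}|c_{u,t}|\le C$.

The learner observes the active users and the status of their out-edges. Let $\Omega$ be the finite set of all records consisting of a set of users and a status for each of their out-edges. Let $P_{S,\theta,c}$ be the law of the observed record.

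The regret is $\mathbb E\sum_{t\le T}\Delta_{S_t}(\theta)$, which is the regret of [1] with an exact oracle. Let $R^*(T,C)$ be its minimax value over learners that know the network, $T$ and $C$. The worst case is taken over $\theta$ and the adversary.

A budget of $T$ is already unlimited, so we assume $0\le C\le T$ and $T\ge2$. We write
$$R^*\approx g\quad\text{when}\quad g\lesssim 1+R^*\lesssim g\log T.$$

## IV. A Regret Balancing Bandit Solution

We first describe the feedback laws that an adversary can produce at average cost $b$ per round:
$$\mathcal Q_S(\theta,b)=\Big\{\sum_j\pi_jP_{S,\theta,c_j}:\ \sum_j\pi_j\|c_j\|_\infty\le b\Big\}.$$
Here $\pi$ ranges over finite probability vectors and the $c_j$ range over shifts. Set $\ell=\log(4A|\Omega|T^3)$ and $\beta=|\Omega|\ell$. Note that $\beta\ge n$.

**Algorithm 1: Regret Balancing for Influence Maximization (RB-IM)**

1. Play every seed set once. Maintain the number $T_S$ of plays of $S$ and the empirical distribution $\hat Q_S$ of its records.
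2. In each later round $t$, form the confidence set
$$\Theta_t=\{\theta'\in\Theta:\ \forall S\ \exists P\in\mathcal Q_S(\theta',nC/T_S)\text{ with }T_SH^2(P,\hat Q_S)\le\beta\}.$$
3. Play a set minimizing $T_S\sup_{\theta'\in\Theta_t}\Delta_S(\theta')$. If $\Theta_t$ is empty, play any set.

**Remark 1.** RB-IM plays the seed set whose accumulated regret is smallest in the worst case. It therefore keeps sampling seeds that are known to be poor. Section VI shows that such seeds can be the only reliable source of information.

## V. Theoretical Analysis

The following definition describes data under which every seed set might already have been played too often.

**Definition 1.** A *trap* assigns to each seed set $S$ a parameter $\theta_S\in\Theta$, a real number $N_S\in(0,T]$ and a distribution $Q_S$ on $\Omega$, such that
$$\forall S,S'\quad\exists P\in\mathcal Q_S(\theta_{S'},C/N_S):\quad N_SH^2(P,Q_S)\le1.\tag{1}$$
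Its *value* is $\min_SN_S\Delta_S(\theta_S)$. Let $\Phi(T,C)$ be the supremum of the values of all traps.

Traps can be *rescaled*. Suppose that a family satisfies the definition with $T$, $C$ and $1$ replaced by $\Lambda T$, $\Lambda C$ and $\Lambda$, where $\Lambda\ge1$. Dividing every $N_S$ by $\Lambda$ then gives a trap. The function $\Phi$ is nondecreasing in both arguments, and rescaling shows that
$$\Phi(\Lambda T,\Lambda C)\le\Lambda\Phi(T,C).\tag{2}$$

**Lemma 1.** With probability at least $1-1/T$, the true parameter belongs to every $\Theta_t$.

*Proof.* See Appendix A.

**Theorem 1.** For every network, $R^*(T,C)\approx1+\Phi(T,C)$. More precisely,
$$\frac{\Phi(T,C)}{64A^4}-1\le R^*(T,C)\le A\beta\,\Phi(T,C)+(A+1)n,$$
and RB-IM satisfies the upper bound.

*Proof.* See Appendix B.

**Theorem 2.** For every network there are rationals $0=\kappa_0<\dots<\kappa_J=1$ and rationals $a_j,b_j$ such that
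$$R^*(T,C)\approx T^{a_j}C^{b_j}\qquad\text{for }T^{\kappa_{j-1}}\le C\le T^{\kappa_j}.$$
In particular, $R^*(T,T)\approx T^\rho$ for a rational $\rho$, which we call the *exponent* of the network.

*Proof.* See Appendix C.

We next locate the exponent.

**Definition 2.** A *contrast* of user $u$ is a quantity $(x_e-x_{e'})^\top\theta$, where $e$ and $e'$ both leave $u$. Two parameters are *confusable* if all their contrasts agree.

A network is *resolvable* if each class of confusable parameters has one seed set that is optimal throughout the class.

A network is *kinked* if $f^*$ is nondifferentiable along some open line segment in the relative interior of $\Theta$. Otherwise it is *smooth*.

**Lemma 2.** In a trap, each contrast of a user $u\in S$ differs by at most $4/\sqrt{N_S}$ between any two of the trap's parameters. If the trap has value $R>0$, all contrasts differ by at most $4\sqrt{n/R}$.

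*Proof.* When $u$ is a seed, the difference of the outcomes of $e$ and $e'$ lies in $[-1,1]$. Under every shift, its mean is the contrast. By (1), this mean is within $2/\sqrt{N_S}$ of its mean under $Q_S$. For the second claim, use $N_{\{u\}}\ge R/n$. ∎

Choose affine coordinates $\theta=(v,z)$ on the affine hull of $\Theta$ so that two parameters are confusable exactly when their $v$-coordinates agree. The next lemma is the source of both forbidden intervals.

**Lemma 3.** Let the network be resolvable. Put $s=1$ if it is kinked and $s=3$ if it is smooth. There are sets $W_S$ covering the projection of $\Theta$ onto $v$ such that, whenever $W_S\ne\emptyset$,
$$\Delta_S(v,z)\lesssim\operatorname{dist}(v,W_S)^s\qquad\text{for all }(v,z)\in\Theta.$$

*Proof.* See Appendix D.

**Theorem 3.** Every network satisfies $R^*(T,C)\lesssim(\sqrt T+C)\log T$, and every kinked network satisfies $R^*(T,0)\approx\sqrt T$. Moreover:

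1. If the network is not resolvable, then $1+R^*(T,C)\gtrsim C$ and $\rho=1$.
2. If it is resolvable and kinked, then $1/2\le\rho\le2/3$.
3. If it is resolvable and smooth, then $0\le\rho\le2/5$.

*Proof.* See Appendix E.

**Theorem 4.** For every rational $\rho\in(0,2/5]\cup[1/2,2/3]$, there is a network such that, for $1\le C\le T$,
$$R^*(T,C)\approx\begin{cases}C^\rho,&\rho\le2/5,\\ \sqrt T+C^\rho,&\rho\ge1/2.\end{cases}$$
Its graph consists of two directed trees, $K=1$, $d=3$, and $\Theta$ is the set of all parameters that give valid probabilities.

*Proof.* See Section VI-B and Appendix F.

A single edge has exponent $0$, and Section VI-A gives a network with exponent $1$. We therefore obtain the complete list.

**Corollary 1.** The set of regret exponents under unlimited corruption is
$$\Big(\mathbb Q\cap\big([0,\tfrac25]\cup[\tfrac12,\tfrac23]\big)\Big)\cup\{1\}.$$

**Remark 2** (typical features). If $m\ge n+d$, then for almost every choice of features, $d$ of the vectors $x_e-x_{e'}$ in Definition 2 form a basis. Such a network is resolvable, and a polynomial-time procedure attains the rate $T^{2/3}$ without knowing $C$.

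Let $\nu$ bound the $\ell_1$-norm of the coefficients of each $x_e$ in this basis. Seed the corresponding user $N$ times for each basis vector. The errors in the observed contrasts are martingale differences of variance at most one. Hence the plug-in edge probabilities, clipped to $[0,1]$, have expected error at most $\nu/\sqrt N$.

Then commit to the output of an oracle that returns a $\gamma$-approximation with probability $\alpha$. Let $B$ be the largest number of users reachable from one user, so that the spread is $B$-Lipschitz in the $\ell_1$-norm of the probabilities [4]. The scaled regret $Tf^*-\frac1{\alpha\gamma}\mathbb E\sum_tf_{S_t}$ of [1] is at most
$$ndN+\frac{2Bm\nu T}{\alpha\gamma\sqrt N}.$$
Taking $N=\lceil T^{2/3}\rceil$ gives $O(T^{2/3})$ at every budget.

**Remark 3** (when corruption is free). Call a seed set *self-checking* if the contrasts of its own members determine $\theta$. If every parameter has a self-checking optimal set, then $R^*(T,T)\lesssim\sqrt T\log T$.

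To see this, take a trap and the self-checking set $S_0$ with the largest $N_{S_0}$. By Lemma 2, all parameters of the trap are within $O(N_{S_0}^{-1/2})$ of each other. A self-checking set $S$ that is optimal at $\theta_{S_0}$ then satisfies $N_S\Delta_S(\theta_S)\lesssim\sqrt{N_{S_0}}\le\sqrt T$.

## VI. Examples

### A. Toy Example

Let $K=1$ and $\Theta=[0,1]^2$. Users $a$ and $b$ have one follower each, with probabilities $\theta_1$ and $\theta_2$. There are no contrasts, so the network is kinked and not resolvable. Theorem 3 gives $R^*\approx\sqrt T+C$.

Now add a third user with two new followers, with probabilities $\theta_1/4$ and $\theta_2/4$. She is never a better seed than both $a$ and $b$, and she may be corrupted too. Her contrast does not identify $\theta$, but it decides between $a$ and $b$. The rate becomes
$$R^*(T,C)\approx\sqrt T+\min\{C,T^{2/3}\}.$$

Theorem 3 and its proof give the upper bound and the term $\sqrt T$. For the remaining term, let $R=\min\{C,T^{2/3}\}>0$ and $\eta=R/(2T)$. Use the two parameters $(\frac12\pm\eta,\frac12\mp\eta)$, and let $Q_S$ be the clean law at $(\frac12,\frac12)$. Give each of $a,b$ its unfavorable parameter and $N_S=T$, and shift its edge to $\frac12$. Give every other seed either parameter and $N_S=R$, with no shift. These other seeds have gap at least $1/4$ and $H^2\lesssim\eta^2\le1/R$. Rescaling gives a trap of value $\gtrsim R$.

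### B. Networks with a Prescribed Exponent

Write the desired exponent as
$$\rho=\frac2{2+s\lambda},\qquad\lambda=\frac{k}{k-i},$$
with integers $0\le i<k$. Use $s=1$ and $1\le\lambda\le2$ when $\rho\ge1/2$. Use $s=3$ and $\lambda\ge1$ when $\rho\le2/5$.

Let $\theta=(h,w,y)$ and $p_\pm=(h\pm y)/2$. A *witness* is a user with exactly two out-edges, which lead to leaves and have probabilities $p_+$ and $p_-$. Its contrast is $y$. For each sign $\sigma$, build a tree with root $r_\sigma$ from four parts.

1. **Chain.** There is a path $r_\sigma=u_0\to\dots\to u_k$ whose edges have probability $w$. Each $u_j$ with $j<k$ also has an edge of probability $w/2$ to a leaf. The user $u_k$ is a witness.
2. **Gate.** There is a path $r_\sigma\to g\to g'$ whose edges have probability $h$. The user $g'$ is a witness.
3. **Payoff paths.** For each sequence of signs $(\tau_1,\dots,\tau_s)$ with product $\sigma$, a separate path starts at $u_i$. Its edge probabilities are $h,p_{\tau_1},\dots,p_{\tau_s}$.
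4. **Leaves.** The root has one leaf with probability $(h-w)/2$ and $L$ leaves with probability $h$.

Take $L=n_0^2+1$, where $n_0$ is the number of users before the $L$ leaves are added. All features have norm at most one. The set of valid parameters is
$$\Theta=\{0\le w\le h\le1,\ |y|\le h\}.$$

The sign of $y$ decides which root is better. The adversary can hide the near witness $g'$ by closing the gate, at cost $h$ per round. It cannot close the chain, because the side leaves limit the downward shifts. The exponent is set by the depth $i$ of the payoff relative to the depth $k$ of the far witness.

## VII. Conclusion and Discussion

In the model of [1], regret keeps growing linearly with the budget all the way to $C=T$ exactly on the networks that are not resolvable. All other networks tolerate unlimited corruption by all users, at the rates listed in Corollary 1. The construction in Section VI-B also gives a quantitative form of the observation in [1] that the positions of users matter.

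The results have two limitations. First, the constants in Theorem 1 can be exponential in the network size, and RB-IM is not computationally efficient. Second, the results rely on the common, unclipped shift of Assumption 1. They do not cover attacks that treat a user's followers differently, such as the flipping attack simulated in [1].

It remains open to attain each network's exact rate efficiently, and to determine the cost of adapting to an unknown $C$.

## Appendix

### A. Proof of Lemma 1

Fix $S$ and $j\le T$, and consider the first $j$ plays of $S$, if they occur. Let $\bar P$ be the average of $P_{S,\theta,c_t}$ over these rounds. Since $\sum_t\|c_t\|_\infty\le nC$, we have $\bar P\in\mathcal Q_S(\theta,nC/j)$.

Fix $\omega\in\Omega$, and put $X=j\hat Q_S(\omega)$ and $\mu=j\bar P(\omega)$. An indicator $I$ satisfies $\mathbb Ee^{aI}\le\exp((e^a-1)\mathbb EI)$ for every real $a$. Thus $\exp(aX-(e^a-1)\mu)$ is a stopped value of a nonnegative supermartingale that starts at one.

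Fix an integer $x\in[0,T]$ and let $\mu_\pm=(\sqrt x\pm\sqrt\ell)^2$. Take $e^a=x/\mu_+$, letting $a\to-\infty$ if $x=0$. On the event $\{X=x,\ \mu\ge\mu_+\}$, the exponent is at least
$$x\log(x/\mu_+)-x+\mu_+\ge(\sqrt x-\sqrt{\mu_+})^2=\ell.$$
The inequality follows from $\log u\ge1-1/u$ with $u=\sqrt{x/\mu_+}$. This event therefore has probability at most $e^{-\ell}$. When $x>\ell$, the choice $e^a=x/\mu_-$ gives the same bound for $\{X=x,\ \mu\le\mu_-\}$.

There are at most $4A|\Omega|T^2$ such events. With probability at least $1-1/T$ none occurs, and then $|\sqrt X-\sqrt\mu|\le\sqrt\ell$ for all $S,j,\omega$. Summing over $\omega$ gives $jH^2(\bar P,\hat Q_S)\le\beta$. ∎

### B. Proof of Theorem 1

*Upper bound.* Work on the event of Lemma 1. For any choice of points $\theta_S\in\Theta_t$, the family $(\theta_S,T_S/\beta,\hat Q_S)$ is a trap, because $\beta\ge n$. Hence the set $S$ selected in Step 3 satisfies
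$$T_S\Delta_S(\theta)\le\min_{S'}T_{S'}\sup_{\Theta_t}\Delta_{S'}\le\beta\Phi.$$
Applying this at the last play of $S$ shows that $S$ contributes at most $\beta\Phi+n$ to the regret. The failure event contributes at most $n$ in expectation.

*Lower bound.* Fix a learner and a trap of value $R$. Let $\varepsilon=1/(16A^3)$. If $R<n/\varepsilon$, then $R/(64A^4)<1$ because $A\ge n$, and there is nothing to prove. Otherwise $\varepsilon N_S\ge1$, so $M_S=\lfloor\varepsilon N_S\rfloor\ge\varepsilon N_S/2$.

For each $S$, prepare a list of $M_S$ independent records with law $Q_S$. Run the learner on these lists until one is exhausted. This takes at most $\sum_SM_S\le T$ rounds. Some set $S^\circ$ is the first to be exhausted with probability at least $1/A$.

Now let the true parameter be $\theta_{S^\circ}$. On each of the first $M_S$ plays of $S$, the adversary draws an independent shift from the mixture supplied by (1). The resulting lists are within squared Hellinger distance $\sum_SM_S/N_S\le\varepsilon A$ of the prepared ones.

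The sum of $\|c\|_\infty$ over all the lists has expectation at most $\varepsilon AC$. It exceeds $C$ with probability at most $\varepsilon A$. Let the adversary stop corrupting if its running sum would exceed $C$, so that it obeys every budget. Then $S^\circ$ is played at least $M_{S^\circ}$ times with probability at least
$$\frac1A-\sqrt{\varepsilon A}-\varepsilon A\ge\frac1{2A}.$$
The regret is therefore at least $\varepsilon R/(4A)=R/(64A^4)$. ∎

### C. Proof of Theorem 2

Allow $T$ to be real in Definition 1. By Carathéodory's theorem, each mixture in (1) needs at most $|\Omega|+1$ components. Traps are thus described by finitely many real variables and semialgebraic conditions. By Tarski–Seidenberg, the graph of $\Psi=1+\Phi$ is semialgebraic. A graph has empty interior, so some nonzero polynomial vanishes at every point $(T,C,\Psi(T,C))$.

For $1\le C\le T$, the two terms of this polynomial that are largest in absolute value must be within a constant factor of each other. Put $\xi=(\log T,\log C)$ and $g(\xi)=\log\Psi(T,C)$. There is a constant $b$ such that, at every $\xi$, one of the following holds.

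- The two terms have different degrees in $\Psi$. Then $g(\xi)$ is within $b$ of one of finitely many rational linear forms in $\xi$.
- They have the same degree in $\Psi$. Then $\xi$ is within distance $b$ of one of finitely many rational lines through the origin.

Add to these lines those on which two distinct forms agree. The lines cut the cone $0\le\log C\le\log T$ into finitely many sectors.

In one sector, consider the points at distance more than $b'$ from every line. They form a convex set. If the constant $b'$ is large enough, the first alternative holds on this set, and distinct forms differ there by more than $2b$.

By monotonicity and (2), $g$ is Lipschitz. Hence the same form approximates $g$ throughout the convex set. Every point of the sector is within bounded distance of this set, so $g$ equals that form plus $O(1)$ on the whole sector. Theorem 1 completes the proof. ∎

### D. Proof of Lemma 3

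Interiors are taken in the coordinates $(v,z)$. Let $D$ be the projection of $\operatorname{int}\Theta$ onto $v$. It is open and convex. Define
$$U_S=\{v\in D:\ \Delta_S(v,z)=0\text{ whenever }(v,z)\in\operatorname{int}\Theta\}.$$
This set is semialgebraic. It is closed in $D$, because its complement is the projection of an open set. By resolvability, the finitely many sets $U_S$ cover $D$, so the union of their interiors is dense in $D$. The sets $W_S=\overline{\operatorname{int}U_S}$ therefore cover the projection of $\Theta$.

By continuity, it suffices to prove $\Delta_S(v,z)\lesssim\|v-v'\|^s$ for $(v,z)\in\operatorname{int}\Theta$ and $v'\in\operatorname{int}U_S$.

Let $v(t)=v'+t(v-v')$. The sets $\{t\in[0,1]:v(t)\in U_{S'}\}$ are closed and semialgebraic, and they cover $[0,1]$. So there are $0=t_0<\dots<t_J=1$ and seed sets $S_1=S,S_2,\dots,S_J$ with $v([t_{j-1},t_j])\subset U_{S_j}$.

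For $0<j<J$, consider the polynomial
$$q(t,z')=f_{S_{j+1}}(v(t),z')-f_{S_j}(v(t),z').$$
Take any $z'$ with $(v(t_j),z')\in\operatorname{int}\Theta$. Along the line $(v(t),z')$, the set $S_j$ is optimal just before $t_j$, and $S_{j+1}$ is optimal just after. Hence $q\le0$ just before $t_j$ and $q\ge0$ just after, so $q(t_j,z')=0$.

If the network is smooth, then also $\partial_tq(t_j,z')=0$. In that case $\partial_t^2q(t_j,z')=0$ as well, since otherwise $q$ would have the same strict sign on both sides.

These are polynomial identities on a nonempty open set of $z'$. They therefore hold at $z'=z$, even if $(v(t_j),z)\notin\Theta$. It follows that
$$\varphi(t)=f_{S_j}(v(t),z)-f_S(v(t),z),\qquad t\in[t_{j-1},t_j],$$
defines a function of class $C^{s-1}$ on $[0,1]$. It vanishes on $[0,t_1]$. The points $(v(t),z)$ lie in a fixed bounded set, so $|\varphi^{(s)}|\lesssim\|v-v'\|^s$ on each piece. Integrating $s$ times gives
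$$\Delta_S(v,z)=\varphi(1)\lesssim\|v-v'\|^s.\qquad∎$$

### E. Proof of Theorem 3

By Theorem 1, it suffices to bound $\Phi$.

*Every network.* Take a trap, and let $\mu_S$ be the mean number of active users under $Q_S$. Coupling the edges shows that a shift $c$ changes the expected spread by at most $nm\|c\|_\infty$. Thus (1) gives, for all $S,S'$,
$$|f_S(\theta_{S'})-\mu_S|\le\epsilon_S:=\frac n{\sqrt{N_S}}+\frac{nmC}{N_S}.$$
Choose $S$ maximizing $\mu_S+\epsilon_S$. Then
$$f^*(\theta_S)\le\mu_S+\epsilon_S\le f_S(\theta_S)+2\epsilon_S.$$
The value of the trap is at most $2N_S\epsilon_S\lesssim\sqrt T+C$.

*Kinked networks.* Let $f^*$ be nondifferentiable at $t=0$ along a segment $\theta(t)$ in the relative interior of $\Theta$. Since $f^*$ is a maximum of polynomials, its right derivative exceeds its left derivative there. For small $\delta>0$ and every $S$,
$$f^*(\theta(\delta))+f^*(\theta(-\delta))-2f^*(\theta(0))\gtrsim\delta,$$
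$$f_S(\theta(\delta))+f_S(\theta(-\delta))-2f^*(\theta(0))\le O(\delta^2).$$
We can therefore choose $\theta_S\in\{\theta(\delta),\theta(-\delta)\}$ with $\Delta_S(\theta_S)\gtrsim\delta$.

Each edge probability that varies along the segment lies in $(0,1)$ at $t=0$. So the clean laws at $\theta(\pm\delta)$ are within squared Hellinger distance $O(\delta^2)$ of $Q_S=P_{S,\theta(0),0}$. Take $N_S=T$ and let $\delta$ be a small multiple of $T^{-1/2}$. This gives $\Phi(T,0)\gtrsim\sqrt T$.

*Networks that are not resolvable.* Take a class with no common optimal set, and fix $\bar\theta$ in it. For each $S$, choose $\theta_S$ in the class with $\Delta_S(\theta_S)>0$.

The number $c_u=x_e^\top(\bar\theta-\theta_{S'})$ is the same for all edges $e$ leaving $u$. It defines a shift that turns the probabilities of $\theta_{S'}$ into those of $\bar\theta$. For $C>0$, taking $Q_S=P_{S,\bar\theta,0}$ and $N_S=C$ gives a trap of value $\gtrsim C$.

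*Resolvable networks.* Take a trap of value $R>0$. By Lemma 2, the $v$-coordinates of its parameters are within $O(R^{-1/2})$ of each other. Choose $S$ so that $W_S$ contains one of them. Lemma 3 gives
$$R\le T\Delta_S(\theta_S)\lesssim TR^{-s/2}.$$
Hence $R\lesssim T^{2/(2+s)}$. This is $T^{2/3}$ in the kinked case and $T^{2/5}$ in the smooth case. ∎

### F. Proof of Theorem 4

We use the network of Section VI-B and identify a seed set with its single user. By Theorem 1, it suffices to estimate $\Phi$.

*The gaps.* Every edge probability is at most $h$. A seed other than a root has spread at most $1+n_0^2h$, while a root has spread at least $1+Lh$. So a root is always optimal, and all other seeds have gap at least $h$.

The two trees differ only in the last edges of their payoff paths. Therefore
$$f_{r_+}-f_{r_-}=hw^i(p_+-p_-)^s=hw^iy^s.\tag{3}$$

*Lower bound.* Put $\eta=C^{-\rho/2}$ and define $w\in(0,1]$ by $w^k=\eta^{s\lambda}$. Since $i/k=1-1/\lambda$,
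$$w^k\eta^2=1/C,\qquad Cw^i\eta^s=C^\rho.$$
Assign the parameter $(1,w,-\eta)$ to $r_+$ and the parameter $(1,w,\eta)$ to all other seeds.

For a root $S$, let $N_S=C$. Use the shift that sets $c_g=-1$ and moves every edge of probability $p_\pm$ on a payoff path to $1/2$. This is possible because the users involved have one out-edge each. The shift has norm $1=C/N_S$. Let $Q_S$ be the law at $(1,w,0)$ with the gate closed. Under either parameter, the shifted law differs from $Q_S$ only at the witness $u_k$, which is active with probability $w^k$. Thus $H^2\le2w^k\eta^2=2/N_S$.

For any other seed, let $N_S=C^\rho$, use no shift, and let $Q_S$ be the clean law at $(1,w,0)$. Then $H^2\le m\eta^2=m/N_S$.

In both cases $N_S\Delta_S(\theta_S)\ge C^\rho$. Rescaling by $m$ gives $\Phi(T,C)\ge C^\rho/m$. For $s=1$, equation (3) shows that the network is kinked, so also $\Phi(T,C)\gtrsim\sqrt T$.

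*Upper bound.* Take any trap of value $R>0$. By (3), we have $\theta_{r_+}=(h,w,-\eta)$ for some $0<\eta\le h$, and the $y$-coordinate of $\theta_{r_-}$ is positive. Put $N=N_{r_+}$. Equation (3) and Lemma 2 give
$$R\le Nhw^i\eta^s,\qquad\eta\lesssim R^{-1/2}.\tag{4}$$

Let $P$ and $P'$ be the laws supplied by (1) for the seed $r_+$ under $\theta_{r_+}$ and $\theta_{r_-}$, respectively. Then $H(P,P')\le2/\sqrt N$.

Consider a witness that is active with probability $q$ under $P$. Let $E_\pm$ be the event that its leaf of probability $p_\pm$ is active. Shifts preserve the witness's contrast, so
$$P(E_-)-P(E_+)=q\eta,\qquad P(E_\pm)\le q,\qquad P'(E_-)\le P'(E_+).$$
Every event satisfies $|\sqrt{P(E)}-\sqrt{P'(E)}|\le H(P,P')$. Hence
$$\tfrac12\sqrt q\,\eta\le\sqrt{P(E_-)}-\sqrt{P(E_+)}\le2H(P,P'),$$
and consequently
$$Nq\eta^2\le64.\tag{5}$$

The side leaves force $c_{u_j}\ge-w/2$ for $j<k$. So $u_k$ is active with probability at least $(w/2)^k$ under every shift, and (5) gives $Nw^k\eta^2\lesssim1$. Substitute this into (4), using $i/k=1-1/\lambda$ and $h\le h^{1/\lambda}$:
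$$R\lesssim(hN)^{1/\lambda}\eta^{\,s-2+2/\lambda}.$$
The exponent of $\eta$ is nonnegative for our choices of $s$ and $\lambda$. The bound $\eta\lesssim R^{-1/2}$ now gives $R^{s/2+1/\lambda}\lesssim(hN)^{1/\lambda}$, that is,
$$R\lesssim(hN)^\rho.$$
If $hN\le4C$, then $R\lesssim C^\rho$, as required.

Otherwise $C/N<h/4$. By Markov's inequality, at least half of the mixture defining $P$ has $\|c\|_\infty\le h/2$. The witness $g'$ is then active with probability at least $h^2/8$, and (5) gives $Nh^2\eta^2\lesssim1$.

For $s=1$, (4) yields $R\le Nh\eta\lesssim\sqrt N\le\sqrt T$. For $s=3$, it yields $R\le Nh\eta^3\le Nh^2\eta^2\lesssim1$. ∎
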